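# A Convex Constraint Can Make the Descent Dai-Liao Projection Method Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract :** We ask what the constraint costs in the descent Dai-Liao projection method for solvable Lipschitz monotone equations. Let the parameters of the method satisfy $p>1/2$ and $q\le 0$. We prove that a residual of size $\varepsilon$ is reached in $O(\varepsilon^{-12})$ iterations when there is no constraint, and in $\exp(O(\varepsilon^{-2}))$ iterations on any closed convex set. The second bound is attained, up to the constant in the exponent, on the nonnegative orthant in dimension of order $\varepsilon^{-2}$, with a fixed Lipschitz constant and a starting point within distance one of the solution. In dimension four, $\exp(c/\varepsilon)$ iterations can already be needed. Finally, for $1/4\le p<1/2$ the method can converge to a point that is not a solution.

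**Keywords :** Monotone equations; Projection method; Dai-Liao parameter; Iteration complexity

**Mathematics Subject Classification :** 65H10; 90C56; 90C60

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone. We study the problem

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

For $\Omega=\mathbb R^n$, Solodov and Svaiter [16] proposed projecting each iterate onto a hyperplane that separates it from the solutions. Wang, Wang and Xu [17] handled the constraint by a further projection, and Xiao and Zhu [18] used this scheme with a Hager-Zhang direction. Abubakar and Kumam [1] used the descent family of Dai-Liao directions [3, 6], which has two parameters $p$ and $q$. Abubakar, Kumam and Awwal [2] extended that method to (1.1) by projecting onto $\Omega$, and called the result the DLP method.

In the usual analysis the projection onto $\Omega$ costs nothing, because it is nonexpansive. That analysis needs bounded directions. For example, the framework in [12] assumes $\|d_k\|\le C\|F(x_k)\|$, while [18] and the recent methods in [11] modify the secant vector in order to control the denominator of the conjugate gradient parameter. DLP has no such safeguard. It pairs the trial step $z_k-x_k$ with the residual difference $F(x_{k+1})-F(x_k)$ of a different step, so monotonicity does not control its denominator.

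This leads to a question: *can the projection onto $\Omega$ change the complexity of DLP?* We show that it changes the worst case from polynomial to exponential. Suppose that $F$ is Lipschitz, (1.1) is solvable, $p>1/2$ and $q\le0$. This range contains the choice $(p,q)=(0.8,-0.1)$ of [2], the Dai-Kou parameter $(1,0)$ [5] and the Hager-Zhang parameter $(2,0)$ [10].

- Without a constraint, DLP stops after $O(\varepsilon^{-12})$ iterations (Theorem 4.4).
- With any closed convex constraint, it stops after $\exp(O(\varepsilon^{-2}))$ iterations (Theorem 4.3).
- On $\mathbb R^n_+$ with $n\ge4$, it can need $\exp(c\min\{\sqrt n/\varepsilon,\varepsilon^{-2}\})$ iterations, for a suitable fixed Lipschitz constant and initial distance at most one (Theorem 5.1).

The upper bounds assume neither bounded directions nor uniform monotonicity. We also show that the convergence theorem of [2], stated there for $p\ge1/4$, is false for $p<1/2$ (Theorem 5.3).

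Worst-case rates for nonlinear conjugate gradient methods in strongly convex minimization were obtained in [8]. We know of no earlier exponential gap between the constrained and unconstrained forms of a hyperplane projection method. Our upper bounds track the quantity $F(x_k)^Td_k/\|d_k\|$, as in Dai and Yuan [7], and the turning of the normalized directions, as in Gilbert and Nocedal [9]. Our examples prescribe the iterates first and interpolate afterwards, as in [4, 14].

Section 2 collects the tools we need, and Section 3 recalls the algorithm. Section 4 proves convergence and the upper bounds. Section 5 constructs the examples, and Section 6 concludes.

## 2 Preliminaries

The Euclidean projection $P_\Omega$ is nonexpansive and satisfies

$$\langle x-P_\Omega(x),\,P_\Omega(x)-y\rangle\ge0,\qquad x\in\mathbb R^n,\ y\in\Omega. \tag{2.1}$$

A map is *uniformly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\bar\mu\|x-y\|^2$ for some $\bar\mu>0$, and *monotone* if this holds with $\bar\mu=0$. The following extension result is well known; see [15].

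**Proposition 2.1.** *Let $E\subset\mathbb R^n$ and $c>0$. Suppose that $G:E\to\mathbb R^n$ satisfies $\langle G(x)-G(y),x-y\rangle\ge c\|G(x)-G(y)\|^2$ on $E$. Then $G$ has a monotone, $(1/c)$-Lipschitz extension to $\mathbb R^n$.*

*Proof.* The hypothesis says that $I-2cG$ is nonexpansive on $E$. By Kirszbraun's theorem [13], it has a nonexpansive extension $Q$ to $\mathbb R^n$. Take $(I-Q)/(2c)$. □

**Assumption A**

(i) Problem (1.1) has a solution $x^*$, and $\|x_0-x^*\|\le R$.

(ii) $F$ is $L$-Lipschitz on $\mathbb R^n$.

(iii) $F$ is monotone on $\mathbb R^n$.

## 3 The Algorithm

Write $g_k=F(x_k)$, $y_k=g_{k+1}-g_k$ and $s_k=z_k-x_k=\alpha_kd_k$. For $p\ge1/4$ and $q\le0$, the directions of [2] are $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, where

$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{y_k^Td_k}-\Big(p\frac{\|y_k\|^2}{s_k^Ty_k}-q\frac{s_k^Ty_k}{\|s_k\|^2}\Big)\frac{g_{k+1}^Ts_k}{y_k^Td_k}.$$

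The step length cancels. Thus, for every nonzero multiple $u$ of $d_k$,

$$d_{k+1}=-g_{k+1}+B(g_{k+1},y_k,u)\,u,\qquad B(g,y,u)=\frac{g^Ty}{y^Tu}-p\frac{\|y\|^2\,g^Tu}{(y^Tu)^2}+q\frac{g^Tu}{\|u\|^2}. \tag{3.1}$$

**Algorithm 3.1 (DLP [2]).**

**Step 0.** Choose $x_0\in\Omega$, $\rho,\sigma\in(0,1)$ and $\varepsilon>0$. Put $k=0$.

**Step 1.** Stop if $\|g_k\|\le\varepsilon$.

**Step 2.** Form $d_k$, and stop if it vanishes.

**Step 3.** Put $z_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{3.2}$$

**Step 4.** Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\varepsilon$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\zeta_kF(z_k)],\qquad \zeta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

Two divisions by zero are not addressed in [2]. We put $\beta_{k+1}=0$ if $y_k^Td_k=0$, and in Step 3 we reject a trial point outside $\Omega$ at which $F$ vanishes. Neither convention is used in the examples of Section 5.

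Let $N_\varepsilon$ be the index at which the algorithm stops. Let $N'_\varepsilon$ be the index at which it would stop if the requirement $z_k\in\Omega$ were deleted from Step 4. Then $N'_\varepsilon\le N_\varepsilon$, with equality when $\Omega=\mathbb R^n$.

## 4 Global convergence analysis

Throughout this section Assumption A holds, $p>1/2$ and $q\le0$. Put

$$u_k=\frac{d_k}{\|d_k\|},\quad \gamma_k=-g_k^Tu_k,\quad \ell_k=\|s_k\|,\quad h_k=\zeta_k\|F(z_k)\|,\quad \pi_k=x_k-\zeta_kF(z_k)-x_{k+1}.$$

The first lemma gathers standard estimates (compare [10, 16]) in a form that needs no bound on $d_k$.

**Lemma 4.1.** *We have $-g_k^Td_k\ge(1-\frac1{4p})\|g_k\|^2$, so Step 3 terminates. Every completed iteration satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-h_k^2-2\langle\pi_k,x_{k+1}-x^*\rangle, \tag{4.1}$$

$$\|x_{k+1}-x_k\|\le h_k\le\ell_k\le\frac{\gamma_k}{\sigma\|F(z_k)\|}. \tag{4.2}$$

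*In particular $\sum h_k^2\le R^2$. If $N$ iterations are completed, all with $\gamma_k\ge\gamma>0$, then*

$$N\le\frac{R^2}{\sigma^2(m_0\gamma)^4},\qquad m_0=\min\Big\{\frac12,\frac{\rho}{L(1+2\sigma R)}\Big\}. \tag{4.3}$$

*Proof.* The descent inequality is clear when $d_k=-g_k$. Otherwise put $w=(g_k^Tu_{k-1}/y_{k-1}^Tu_{k-1})\,y_{k-1}$. Then (3.1) gives

$$-g_k^Td_k\ge\|g_k\|^2-g_k^Tw+p\|w\|^2\ge\Big(1-\frac1{4p}\Big)\|g_k\|^2.$$

By monotonicity, $\zeta_k\langle F(z_k),x_k-x^*\rangle\ge\zeta_k\langle F(z_k),x_k-z_k\rangle=h_k^2$. Hence $\|x_{k+1}+\pi_k-x^*\|^2\le\|x_k-x^*\|^2-h_k^2$, which implies (4.1). The inner product in (4.1) is nonnegative by (2.1).

The first two inequalities in (4.2) follow from nonexpansiveness and the Cauchy-Schwarz inequality. The third follows from $\sigma\ell_k\|F(z_k)\|\le-F(z_k)^Tu_k\le\gamma_k$.

Condition (3.2) also gives $h_k\ge\sigma\ell_k^2$. To prove (4.3) it therefore suffices to show that $\ell_k\ge m_0\gamma_k$. If $\alpha_k=1$, then $\ell_k=\|d_k\|\ge\|g_k\|/2\ge\gamma_k/2$. Otherwise the point $z'=x_k+\ell'u_k$ with $\ell'=\ell_k/\rho$ was rejected. If $L\ell'\ge\gamma_k$ we are done. If not, then $0<\|F(z')\|\le2LR$, and the failure of (3.2) gives $\gamma_k-L\ell'<2\sigma LR\ell'$. □

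The next lemma says that a small $\gamma_k$ loses only a term of second order in $y_k$, and gains whenever the direction turns. Put

$$\lambda_0=1-\frac1{2p},\quad p_0=2+p-q,\quad \kappa=\sqrt{\lambda_0/8},\quad c_0=\frac{\lambda_0}{4p_0},\quad C_0=\frac{48p_0^2}{\lambda_0}.$$

**Lemma 4.2.** *If $\gamma_{k+1}\le\kappa\|g_{k+1}\|$, then*

$$\gamma_k\exp\big(c_0\|u_{k+1}-u_k\|\big)\le\Big(1+C_0\frac{\|y_k\|^2}{\|g_{k+1}\|^2}\Big)\gamma_{k+1}. \tag{4.4}$$

*Proof.* By homogeneity assume $\|g_{k+1}\|=1$. Put $\eta=\|y_k\|$, $a=-g_{k+1}^Tu_k$ and $b=y_k^Tu_k$, so that $\gamma_k=a+b$. We have $b\ne0$, since otherwise $\gamma_{k+1}=1$. Let

$$B=\frac{g_{k+1}^Ty_k}{b}+p\frac{\eta^2a}{b^2}-qa,\qquad M=-g_{k+1}^Td_{k+1}=1+Ba,\qquad \nu=\frac{\eta|a|}{|b|}.$$

Then $M\ge1-\nu+p\nu^2$, so $M\ge(1+\lambda_0)/2$ and $M\ge\nu^2/4$. Consequently

$$|Ba|=|M-1|\le M-\lambda_0,\qquad |Bb|\le\eta(1+p\nu-q)\le2p_0\eta\sqrt M.$$

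Put $D=\|d_{k+1}\|$ and $x=\lambda_0/(4M)<1/4$. Since $D^2=B^2+2M-1$ and $M/D=\gamma_{k+1}\le\kappa$, we have $|B|/D\ge B^2/D^2\ge1-x$. Also $2p_0\eta/\sqrt M\le x+4p_0^2\eta^2/\lambda_0$. Therefore

$$\frac{\gamma_k}{\gamma_{k+1}}\le\frac D{|B|}\cdot\frac{|Ba|+|Bb|}{M}\le\frac{1-3x+4p_0^2\eta^2/\lambda_0}{1-x}\le e^{-2x}\Big(1+\frac{C_0\eta^2}{3}\Big).$$

If $\eta>1$, this implies (4.4), because $e^{2c_0}<2$ and $C_0\ge3$.

If $\eta\le1$, it suffices to show that $\|u_{k+1}-u_k\|\le2x/c_0=2p_0/M$. When $B>0$, the equality $\|d_{k+1}-Bu_k\|=1$ gives $\|u_{k+1}-u_k\|\le2/D\le2/M$. When $B\le0$, it is enough to check that $M\le p_0$. For $a\ge0$ we have $M\le1$. For $a<0$ we have $b>|a|$, so $\nu\le1$ and $M\le1+\nu+p\nu^2-q\le p_0$. □

**Theorem 4.3.** *Let Assumption A hold, with $p>1/2$ and $q\le0$. For every closed convex $\Omega$,*

$$N_\varepsilon\le\frac{R^2}{\sigma^2(m_0\kappa\varepsilon)^4}\exp\Big(\frac{4C_0L^2R^2}{\varepsilon^2}\Big).$$

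*With tolerance zero, the algorithm either stops at a solution or converges to one.*

*Proof.* Suppose that the iterations $k<N$ are completed, all with $\|g_k\|>\varepsilon$. Since $\|y_k\|\le Lh_k$, Lemma 4.2 gives, for $k+1<N$,

$$\gamma_{k+1}\ge\min\big\{\kappa\varepsilon,\ \gamma_k\exp(-C_0L^2h_k^2/\varepsilon^2)\big\}.$$

We have $\gamma_0>\varepsilon$ and $\sum h_k^2\le R^2$. Hence $\gamma_k\ge\kappa\varepsilon\exp(-C_0L^2R^2/\varepsilon^2)$ for $k<N$, and (4.3) gives the bound.

For an infinite run, the same argument shows that $\inf\|g_k\|=0$. So some cluster point of the bounded sequence $\{x_k\}$ is a solution. By (4.1), applied to that solution, the whole sequence converges to it. □

Without a constraint, a slowly turning direction forces the iterates to drift along it, and they cannot drift far. This gives a polynomial bound.

**Theorem 4.4.** *Let Assumption A hold, with $p>1/2$ and $q\le0$. Suppose that $\Omega$ contains the ball of radius $r\in(0,\infty]$ about $x^*$. Put*

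$$\hat R=R+\frac{R^2}{2r},\qquad \bar\gamma=\min\Big\{\kappa\varepsilon,\ \frac{c_0\sigma\varepsilon^3}{C_0L^2\hat R}\Big\}.$$

*Then $N'_\varepsilon\le256R^2/(\sigma^2m_0^4\bar\gamma^4)$. In particular, if $\Omega=\mathbb R^n$ then $N_\varepsilon=O(\varepsilon^{-12})$, with a constant independent of $n$.*

*Proof.* We consider only iterations $k<N'_\varepsilon$. For these, (4.2) gives $\ell_k\le\gamma_k/(\sigma\varepsilon)$.

By (2.1), $\langle\pi_k,x_{k+1}-x^*\rangle\ge r\|\pi_k\|$ when $r<\infty$, while $\pi_k=0$ when $r=\infty$. So (4.1) gives $\sum\|\pi_k\|\le R^2/(2r)$. The points $\hat x_k=x_k+\sum_{j<k}\pi_j$ therefore satisfy

$$\|\hat x_k-x^*\|\le\hat R,\qquad \langle\hat x_{k+1}-\hat x_k,u_k\rangle=-\zeta_kF(z_k)^Tu_k=\frac{h_k^2}{\ell_k}.$$

Define

$$V_k=\log\gamma_k+\frac{c_0}{\hat R}\langle\hat x_k-x^*,u_k\rangle.$$

Suppose that $\gamma_k,\gamma_{k+1}\le\bar\gamma$. Replacing $u_k$ by $u_{k+1}$ lowers the second term by at most $c_0\|u_{k+1}-u_k\|$, which is the gain in (4.4). Hence

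$$V_{k+1}-V_k\ge h_k^2\Big(\frac{c_0}{\hat R\ell_k}-\frac{C_0L^2}{\varepsilon^2}\Big)\ge0. \tag{4.5}$$

Now suppose that $\gamma_k\le\bar\gamma$. Since $\gamma_0>\bar\gamma$, there is a last index $j<k$ with $\gamma_j>\bar\gamma$. By (4.4) and $h_j^2\le R\ell_j\le R\gamma_j/(\sigma\varepsilon)$,

$$\frac1{\gamma_{j+1}}\le\frac1{\gamma_j}+\frac{C_0L^2R}{\sigma\varepsilon^3}\le\frac2{\bar\gamma}.$$

By (4.5), $V_k\ge V_{j+1}$, so $\gamma_k\ge e^{-2c_0}\gamma_{j+1}\ge\bar\gamma/4$. Thus $\gamma_k\ge\bar\gamma/4$ for all $k<N'_\varepsilon$, and (4.3) applies. □

## 5 Worst-case examples

We first show that Theorem 4.3 is sharp on the orthant. We then show that convergence can fail for $p<1/2$.

### 5.1 Exponentially many iterations on the nonnegative orthant

**Theorem 5.1.** *Let $p\ge1/4$, $q\le0$ and $\rho,\sigma\in(0,1)$. There are constants $L,c_*,\varepsilon_0>0$, depending only on $p,q,\rho$, with the following property. For every $n\ge4$ and $0<\varepsilon\le\varepsilon_0$, there are a uniformly monotone $L$-Lipschitz map on $\mathbb R^n$ with zero $x^*\in\Omega=\mathbb R^n_+$, and a point $x_0\in\Omega$ with $\|x_0-x^*\|\le1$, such that*

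$$N_\varepsilon\ge N'_\varepsilon\ge\exp\Big(c_*\min\Big\{\frac{\sqrt n}{\varepsilon},\frac1{\varepsilon^2}\Big\}\Big).$$

*The modulus of uniform monotonicity depends on $\varepsilon$ and $n$.*

In the example the directions are almost normal to a face of $\Omega$, so the projection cancels the drift used in Theorem 4.4. The iterates circle inside that face while $\gamma_k$ slowly decays.

*Proof.* Write the points of $\mathbb R^n$ as $(v,\xi,t)\in\mathbb C\times\mathbb R^{n-3}\times\mathbb R$, with the real inner product on $\mathbb C$. Superscripts denote these three components. We first work at unit scale on the half-space $\{t\ge0\}$.

Fix an integer $m$ with $1\le m\le n-3$, a number $T\ge4$, and a small $\delta>0$. The positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $p,q,\rho$. The symbol $o(1)$ refers to $\delta\to0$, uniformly in $n,m,T$ and all indices. Thus $\delta$ can be fixed in terms of $p,q,\rho$ alone.

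**Step 1. The iterates.** Put $\tau_1=0$ and, for $k\ge1$,

$$\zeta_k=\delta e^{-\tau_k},\qquad \Delta_k=\delta^4\zeta_k^2,\qquad \tau_{k+1}=\tau_k+\Delta_k,\qquad \theta_k=\sqrt{\zeta_k}.$$

Then $\tau_k\to\infty$, and

$$\theta_k-\theta_{k+1}=(\tfrac12+o(1))\theta_k\Delta_k,\qquad \sum_{l\ge k}\zeta_l^b\Delta_l=O(\zeta_k^b)\quad(b\ge\tfrac12).$$

Let $K$ be the first index with $\tau_K\ge mT$, and let $K^*$ be the first with $\tau_{K^*}\ge\tau_K+2$. Since $e^{2\tau_{k+1}}-e^{2\tau_k}\le3\delta^6\le1$,

$$K\ge e^{2mT}. \tag{5.1}$$

Let $\chi:[0,\infty)\to\mathbb R^{n-3}$ start at the first coordinate vector and visit the first $m$ coordinate vectors in order. It follows quarter circles at constant speed, spends time $T$ on each, and then stays at the last vector. The curve consists of nonnegative unit vectors and is $\frac12$-Lipschitz. Hence $\langle\chi(\tau),\chi(\tau')\rangle\ge(1-|\tau-\tau'|/2)_+$.

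Put $\mu_k=(1-\sqrt{1-\zeta_k^2})/\zeta_k\in[\zeta_k/2,\zeta_k]$. Starting from $v_1=1$ and $\xi_1=0$, define

$$f_k=(\mathrm i+\mu_k)v_k,\quad a_k=\delta\zeta_k\chi(\tau_k),\quad v_{k+1}=v_k-\zeta_kf_k,\quad \xi_{k+1}=\xi_k-\zeta_ka_k,$$

and let $x_k=(v_k,\xi_k,0)$. Thus $|v_k|=1$, and step $k$ turns $v_k$ clockwise through the angle $\arcsin\zeta_k$.

For $1\le j\le k$ write

$$\tau=\tau_k-\tau_j,\qquad \omega=\min\{1,\tau\},\qquad D^2=|v_j-v_k|^2+\omega^2/\delta^2.$$

We have $\xi_j-\xi_k=\delta^{-3}\sum_{l=j}^{k-1}\Delta_l\chi(\tau_l)$. A left Riemann sum of a nonincreasing function is at least its integral, so

$$\langle a_j,\xi_j-\xi_k\rangle\ge\frac{\zeta_j}{\delta^2}\int_0^\tau(1-s/2)_+\,ds,\qquad \langle a_k,\xi_j-\xi_k\rangle\le\frac{\zeta_j}{\delta^2}\,\tau e^{-\tau}. \tag{5.2}$$

The integral exceeds $\tau e^{-\tau}$ by at least $\tau^2/6$ when $\tau\le2$, and by at least $1-2e^{-2}$ when $\tau\ge2$. This gives the first inequality below, and the second is a direct computation:

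$$\langle a_j-a_k,\xi_j-\xi_k\rangle\ge\frac{\zeta_j\omega^2}{6\delta^2},\qquad \langle f_j-f_k,v_j-v_k\rangle=\frac{\mu_j+\mu_k}2|v_j-v_k|^2\ge\frac{\zeta_j}4|v_j-v_k|^2. \tag{5.3}$$

The definitions also give

$$|f_j-f_k|=O(D),\qquad |\mu_jv_j-\mu_kv_k|=O(\zeta_jD),\qquad \|a_j-a_k\|=O(\delta\zeta_j\omega). \tag{5.4}$$

Finally, distinct iterates are separated:

$$D\ge\delta^3\zeta_j/2\qquad(j<k). \tag{5.5}$$

This is clear if $\omega=1$. If the total angle turned between $j$ and $k$ is at most $\pi$, then $|v_j-v_k|\ge|v_j-v_{j+1}|\ge\zeta_j$. In the remaining case $\sum_{l=j}^{k-1}\zeta_l\ge2$, and $\omega=\delta^4\sum_{l=j}^{k-1}\zeta_l^2\ge2\delta^4\zeta_j/e$.

**Step 2. The residuals and directions.** For $1\le k\le K$, define $w_k$ by requiring $\theta_kw_k$ to be the integer power of $\rho$ with

$$\frac2p\le\frac{\theta_kw_k}{\delta^8\zeta_k^3}<\frac2{p\rho}.$$

We seek residuals $g_k=(f_k,a_k,\phi_k)$ and vectors $U_0,\dots,U_K$ such that

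$$U_k=U_{k-1}+w_kg_k\quad(1\le k\le K),\qquad U_K^v=0,\quad U_0^\xi=0,\quad U_K^t=1.$$

We also seek $w_0>0$ such that, with $g_0=U_0/w_0$,

$$-w_kB(g_k,g_k-g_{k-1},U_{k-1})=1\qquad(1\le k\le K). \tag{5.6}$$

By (3.1), the directions generated from $g_0,\dots,g_K$ will then be $d_k=-U_k/w_k$.

The components $U_k^v$ and $U_k^\xi$ are already determined. In particular,

$$U^v_{k-1}=-\sum_{l=k}^K\frac{w_l}{\zeta_l}(v_l-v_{l+1}).$$

Here $w_l/\zeta_l=O(\delta^8\zeta_l^{3/2})$. Since $\theta_lw_l$ is nonincreasing, $w_l/\zeta_l$ grows by at most the factor $e^{3\Delta_l/2}$ in one step. Its total variation over $l\ge k$ is therefore $O(\delta^8\zeta_k^{3/2})$. Summation by parts gives the first estimate below, and direct summation gives the other two:

$$|U^v_{k-1}|+|U_k^v|=O(\delta^8\zeta_k^{3/2}),\qquad \|U_k^\xi\|=O(\delta^5),\qquad \|U_j^\xi-U_k^\xi\|=O(\delta^5\omega). \tag{5.7}$$

Put $\Lambda=16/\rho$ and $\phi_K=4\theta_K$. For $k=K,\dots,2$ we choose

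$$\phi_{k-1}=\phi_k+\lambda(\theta_{k-1}-\theta_k)\quad\text{with some }\lambda\in[4,\Lambda], \tag{5.8}$$

so that $4\theta_l\le\phi_l\le\Lambda\theta_l$ throughout. Once $\phi_k,\dots,\phi_K$ are chosen, $U_{k-1}$ is known. It satisfies $U_{k-1}=(0,0,1)+o(1)$ and $g_k^TU_{k-1}=(1+o(1))\phi_k$. For $y=g_k-g_{k-1}$, (5.7) gives

$$\|y\|=(1+o(1))\zeta_k,\qquad y^TU_{k-1}=-(\lambda/2+o(1))\,\delta^4\zeta_k^{5/2}.$$

The first and third terms of $B$ contribute $o(1)$ to the left side of (5.6). That side is therefore a continuous function of $\lambda$ equal to

$$\frac{4p}{\lambda^2}\cdot\frac{\phi_k}{\theta_k}\cdot\frac{\theta_kw_k}{\delta^8\zeta_k^3}+o(1).$$

This is at least $2+o(1)$ at $\lambda=4$, and at most $\frac12+o(1)$ at $\lambda=\Lambda$. Hence some $\lambda$ solves (5.6).

For $k=1$, put $1/w_0=(g_1^TU_0+b)/\|U_0\|^2$ with $0<b\le\delta^{9/2}$. Then $(g_1-g_0)^TU_0=-b$ and $\|g_1-g_0\|=1+o(1)$. The left side of (5.6) tends to $+\infty$ as $b\downarrow0$, and it is $O(\delta^2)$ at $b=\delta^{9/2}$. So some $b$ solves (5.6), and

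$$g_0=(O(\delta^{10}),\,0,\,\phi_0),\qquad \phi_0=\phi_1+O(\delta^{9/2}). \tag{5.9}$$

**Step 3. The data to be interpolated.** For $1\le k\le K$ put $z_k=x_k-\theta_kU_k$ and $z_k'=x_k-\theta_kU_k/\rho$. Prescribe

$$F(x_k)=g_k,\qquad F(z_k)=(f_k,a_k,\psi_k),\qquad F(z_k')=(f_k,a_k,-\theta_k),$$

where $\psi_k$ is the smaller solution of

$$F(z_k)^TU_k=\theta_k\|F(z_k)\|^2. \tag{5.10}$$

This equation reads $\theta_k\psi^2-U_k^t\psi+A_k=0$, where

$$A_k=\theta_k(1+\mu_k^2+\delta^2\zeta_k^2)-\langle f_k,U_k^v\rangle-\langle a_k,U_k^\xi\rangle=(1+o(1))\theta_k.$$

Its smaller root is a smooth function of $(\theta_k,U_k^t,A_k)$ near $(0,1,0)$. By (5.7) and $w_k=O(\delta^4\theta_k\Delta_k)$, each of these three numbers changes by $O(\theta_k\Delta_k)$ from $k$ to $k+1$. Together with (5.8), this yields, for $1\le j\le k\le K$,

$$\psi_k=(1+o(1))\theta_k,\qquad |\phi_j-\phi_k|+|\psi_j-\psi_k|+|\theta_j-\theta_k|+|\theta_jU_j^t-\theta_kU_k^t|=O(\theta_j\omega). \tag{5.11}$$

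For the initial iteration take $\zeta_0\in[\delta^{-2},2\delta^{-2}/\rho]$, and put

$$H=(-1/\zeta_0,\,a_1,\,2\theta_1),\quad x_0=x_1+\zeta_0H,\quad \theta_0=\frac{\zeta_0\|H\|^2}{H^TU_0},\quad z_0=x_0-\theta_0U_0.$$

Prescribe $F(x_0)=g_0$ and $F(z_0)=H$. Since $\theta_0U_0^t=2\zeta_0\theta_1(1+O(\delta^3))$, we have

$$x_0=(0,\,\zeta_0a_1,\,2\zeta_0\theta_1),\qquad z_0=(O(\delta^8),\,\zeta_0a_1,\,O(\delta^{3/2})),\qquad \|\zeta_0a_1\|=O(1). \tag{5.12}$$

As $\zeta_0$ runs over its interval, $\theta_0$ varies continuously by a factor greater than $1/\rho$. Choose $\zeta_0$ so that $W=\theta_0w_0$ is an integer power of $\rho$. Then $W\asymp\delta^{-2}$.

Lastly, put $x^*=(0,\xi_{K^*},0)$ and $F(x^*)=0$.

**Step 4. Monotonicity of the data.** Let $J(v,\xi,t)=(\mathrm iv,0,0)$ and $G=F-J$. Since $J$ is skew-symmetric,

$$[X,Y]:=\langle F(X)-F(Y),X-Y\rangle=\langle G(X)-G(Y),X-Y\rangle.$$

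We claim that there is $c_1>0$, depending only on $p,q,\rho$, such that any two different entries $X,Y$ of the list in Step 3 satisfy

$$[X,Y]>c_1\|G(X)-G(Y)\|^2. \tag{5.13}$$

In particular, the listed points are distinct.

*Case I: both points have positive index.* Write $X=x_j-\vartheta\theta_jU_j$ and $Y=x_k-\vartheta'\theta_kU_k$, where $j\le k$ and $\vartheta,\vartheta'\in\{0,1,1/\rho\}$. Put $\iota=1$ if $\vartheta\ne\vartheta'$, and $\iota=0$ otherwise.

If $j=k$, the first two components contribute nothing to $[X,Y]$. If $j<k$, then (5.5) and (5.7) give

$$X^v-Y^v=v_j-v_k+O(\delta^5\zeta_jD),\qquad X^\xi-Y^\xi=\xi_j-\xi_k+O(\delta^5(\iota+\omega)).$$

By (5.3) and (5.4), in either case these components contribute at least $\zeta_jD^2/6-o(1)\zeta_j(D^2+\iota)$.

The three points of index $j$ have last coordinates $0$, $-\theta_jU_j^t$ and $-\theta_jU_j^t/\rho$. The corresponding values of $F^t$ are $\phi_j\in[4\theta_j,\Lambda\theta_j]$, $(1+o(1))\theta_j$ and $-\theta_j$. Both triples decrease, with gaps of order $\theta_j$. By (5.11), changing the index from $j$ to $k$ moves each entry by $O(\theta_j\omega)$. So the last component contributes at least $\zeta_j(c\iota-C\omega^2)$.

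Since $\omega\le\delta D$, we obtain $[X,Y]\ge c\zeta_j(D^2+\iota)>0$. On the other hand,

$$G(X)=(\mu_jv_j+\mathrm i\vartheta\theta_jU_j^v,\ a_j,\ F^t(X)).$$

Thus (5.4), (5.5), (5.7) and (5.11) give $\|G(X)-G(Y)\|=O(\theta_j(D+\iota))$, and (5.13) follows.

*Case II: $X$ has index $j\ge1$ and $Y=x^*$.* Here $G(x^*)=0$, $\|G(X)\|=O(\theta_j)$ and $F(X)^TU_j=O(\theta_j)$. By (5.2),

$$[X,x^*]=\mu_j+\langle a_j,\xi_j-\xi_{K^*}\rangle-\vartheta\theta_jF(X)^TU_j\ge(\delta^{-2}-C)\zeta_j.$$

*Case III: $X$ is $x_0$ or $z_0$.* All listed values of $G$ are $O(\sqrt\delta)$, so it suffices to prove that $[X,Y]\ge\delta/8$.

Let $Y$ have index $k\ge1$, and put $\omega=\min\{1,\tau_k\}$. By (5.9) and (5.12), the first component contributes $\mu_k+O(\delta^2)$. Moreover $X^\xi-Y^\xi=\xi_1-\xi_k+O(1)$, and all listed values of $F^\xi$ are $O(\delta^2)$.

For $X=z_0$, the second component contributes at least $\omega^2/(6\delta)-O(\delta^2)$ by (5.3). The third contributes at least $-O(\delta^2)$, because $z_0^t=O(\delta^{3/2})$ and $F^t(Y)<2\theta_1$ whenever $Y^t<0$.

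For $X=x_0$, the second component contributes at least $-\omega/\delta-O(\delta^2)$ by (5.2). By (5.8) and (5.9),

$$\phi_0-F^t(Y)\ge\phi_0-\phi_k\ge\theta_1\omega-O(\delta^{9/2}).$$

Also $x_0^t\le x_0^t-Y^t\le2x_0^t$, with $x_0^t=2\zeta_0\theta_1$. So the third component contributes at least $2\omega/\delta-O(\delta^3)$.

For both choices of $X$ we conclude that

$$[X,Y]\ge\frac{\zeta_k}2+\frac{\omega^2}{6\delta}-O(\delta^2)\ge\frac\delta8,$$

since either $\omega=1$ or $\zeta_k\ge\delta/e$.

Three pairs remain. We have $[x_0,z_0]=\theta_0(g_0-H)^TU_0\ge1$ and $[x_0,x^*]=\phi_0x_0^t\ge1$. Since $H^T(z_0-x_1)=0$, (5.2) gives $[z_0,x^*]=H^T(x_1-x^*)\ge1/\delta-\delta^2$. This proves (5.13).

The list is finite, so (5.13) persists when $G$ is replaced by $G-\bar\mu I$, for some $\bar\mu\in(0,1]$. Extend this map by Proposition 2.1 and add back $J+\bar\mu I$. We obtain a uniformly monotone, $(2+1/c_1)$-Lipschitz map $F$ on $\mathbb R^n$ with the prescribed values.

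**Step 5. The run of the algorithm.** Fix $\delta$ from now on, and let $\varepsilon\le\delta^2$. Apply Algorithm 3.1 on $\{t\ge0\}$, starting from $\varepsilon x_0$, to

$$\tilde F(x)=W\varepsilon F(x/\varepsilon).$$

The Lipschitz constant of $\tilde F$ is bounded by a number $L$ depending only on $p,q,\rho$. We show by induction that the $k$th iterate is $\varepsilon x_k$ for $k\le K$.

By (5.6), the direction at $\varepsilon x_k$ is $-W\varepsilon U_k/w_k$. The step $\alpha=\theta_kw_k/W$ belongs to $\{1,\rho,\rho^2,\dots\}$ and leads to $\varepsilon z_k$. For this step, (3.2) reads

$$F(z_k)^TU_k\ge\sigma\varepsilon\theta_k\|F(z_k)\|\,\|U_k\|^2.$$

For $k\ge1$ this holds by (5.10) and $\|F(z_k)\|\ge1$. For $k=0$ it holds because $H^TU_0=(1+o(1))\|H\|$ and $\theta_0=O(\delta^{-3/2})$.

No larger step is accepted. For $k=0$ we have $\alpha=1$. For $k\ge1$ we have $F(z_k')^TU_k=-(1+o(1))\theta_k<0$, and by monotonicity $F^TU_k$ stays negative farther along the ray.

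By (5.10) and the definition of $\theta_0$, the hyperplane step leads to $\varepsilon(x_k-\zeta_kF(z_k))$. This point is $\varepsilon x_1$ for $k=0$, and $\varepsilon(v_{k+1},\xi_{k+1},-\zeta_k\psi_k)$ for $k\ge1$. In both cases its projection onto $\{t\ge0\}$ is $\varepsilon x_{k+1}$.

At all the points $\varepsilon x_k$ and $\varepsilon z_k$ with $k\le K$, we have $\|\tilde F\|\ge W\varepsilon\theta_1>\varepsilon$. Hence $N'_\varepsilon\ge K$.

**Step 6. Choice of $m$ and $T$.** We have $\tau_{K^*}\le mT+3$. On $[0,mT+3]$, each coordinate of $\chi$ vanishes outside an interval of length $2T+3$. So $\xi_{K^*}$ has at most $m$ nonzero coordinates, each of modulus at most $3T\delta^{-3}$. Therefore $\|x_0-x^*\|\le C_1T\sqrt m$, where $C_1$ depends only on $p,q,\rho$. Take

$$\varepsilon_0=\min\Big\{\delta^2,\frac1{4C_1}\Big\},\qquad m=\min\big\{n-3,\lfloor(4C_1\varepsilon)^{-2}\rfloor\big\},\qquad T=\frac1{C_1\varepsilon\sqrt m}\ge4.$$

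Then $\|\varepsilon x_0-\varepsilon x^*\|\le1$, and (5.1) gives $K\ge\exp(2\sqrt m/(C_1\varepsilon))$. This implies the stated bound.

Finally, translate the example in its first $n-1$ real coordinates until these are positive at the solution and at the finitely many iterates involved. Projection onto $\mathbb R^n_+$ then acts on this run exactly as projection onto $\{t\ge0\}$ does. □

**Remark 5.2.** Let $p>1/2$. For the same map and starting point, deleting the constraint gives $N_\varepsilon=O(\varepsilon^{-12})$ by Theorem 4.4. Even enlarging $\Omega$ to its closed $\varepsilon$-neighbourhood gives $N'_\varepsilon=O(\varepsilon^{-16})$.

Along the slow run, $y_k^Td_k>0$ and $\beta_{k+1}=w_k/w_{k+1}>0$. So neither truncating $\beta_{k+1}$ at zero nor restarting when $y_k^Td_k\le0$ removes the example. Resetting $d_k=-g_k$ whenever $\gamma_k<\kappa\|g_k\|$ does remove it, since (4.3) then gives $N_\varepsilon=O(\varepsilon^{-4})$ for every $\Omega$.

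### 5.2 Failure of convergence for $p<1/2$

**Theorem 5.3.** *Let $1/4\le p<1/2$, $q\le0$ and $\rho,\sigma\in(0,1)$. There are a uniformly monotone Lipschitz map on $\Omega=\mathbb R^2$ and a starting point such that, for every $\varepsilon<1/4$, Algorithm 3.1 never stops and converges to a point that is not a solution.*

*Proof.* Let $A$ be large, and put $F(x)=(A,0)+8x$ on the disc $\mathcal D=\{\|x\|\le1/8\}$. Also put

$$x_0=(-\tfrac14,\tfrac14),\quad F(x_0)=(0,\tfrac12),\qquad z_0=(-\tfrac14,-\tfrac14),\quad F(z_0)=(-\tfrac14,\tfrac14).$$

Then $[x_0,z_0]=1/8$, and $[x,x_0],[x,z_0]\ge A/8-O(1)$ for $x\in\mathcal D$. So $F$ is Lipschitz and uniformly monotone on $\mathcal D\cup\{x_0,z_0\}$. Proposition 2.1, applied to $F-\bar\mu I$ with $\bar\mu$ small, extends it to $\mathbb R^2$ with both properties. Such a map has a zero, by the contraction principle.

The first iteration accepts $z_0$. It gives $x_1=0$ and $d_1=(-A,-2A^2)$, so $0<\gamma_1<1/2$.

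Suppose that $\|x_k\|\le1/20$ and $0<\gamma_k\le1/2$. At the point $x_k+\frac3{40}u_k\in\mathcal D$ we have $-F^Tu_k=\gamma_k-3/5<0$. By monotonicity, $\ell_k<3/40$. The proof of (4.2) does not involve $p$. Hence $z_k,x_{k+1}\in\mathcal D$ and

$$\|x_{k+1}-x_k\|\le\ell_k\le\frac{\gamma_k}{\sigma(A-1)}. \tag{5.14}$$

It follows that $y_k=-8\zeta_kF(z_k)$. Both $F(z_k)$ and $g_{k+1}$ equal $(A,0)+O(1)$, and both have inner product $-(1+o(1))\gamma_k$ with $u_k$. Here $o(1)$ refers to $A\to\infty$, uniformly in $k$. Since $B$ is unchanged by rescaling $y$,

$$B(g_{k+1},y_k,u_k)=-(1-p+o(1))\frac{A^2}{\gamma_k},\qquad -g_{k+1}^Td_{k+1}=(p+o(1))A^2.$$

Therefore

$$\gamma_{k+1}=\Big(\frac p{1-p}+o(1)\Big)\gamma_k.$$

As $p<1/2$, the $\gamma_k$ remain positive and decrease geometrically. By (5.14), the steps after $x_1$ have total length $O(1/A)\le1/20$, which closes the induction. The iterates converge to a point of $\mathcal D$, where $\|F\|\ge A-1$. □

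This example satisfies all the assumptions of [2], and its directions are unbounded. So Lemma 4.3 and Theorem 4.4 of [2] do not hold for $1/4\le p<1/2$.

## 6 Conclusions

For $p>1/2$ and $q\le0$, the DLP method converges on every solvable Lipschitz monotone problem (1.1). Its worst-case iteration count is polynomial in $1/\varepsilon$ without a constraint. On the nonnegative orthant, the worst case over all dimensions is $\exp(\Theta(\varepsilon^{-2}))$, for a sufficiently large fixed Lipschitz constant and initial distance at most one. A restart based on the angle between $d_k$ and $-F(x_k)$ restores a polynomial bound. For $1/4\le p<1/2$, the method may fail to find a solution at all.

We do not claim that the exponent 12 is optimal, and we have not determined the exact order in a fixed dimension. At $p=1/2$ the lower bound holds, but we prove no upper bound.
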